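# The Price of Bounded Memory: Tight Bounds for Undirected Patrolling Games with Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular strategies approach the optimal protection in adversarial patrolling games as their memory grows, but synthesis tools use only a few memory elements per vertex. We determine the worst-case price of this restriction, up to a constant factor, for undirected graphs where every attack lasts at least four times the radius. With $n$ vertices and $m$ memory elements per vertex, $5\le m\le n$, the fraction of the optimal protection that can always be achieved is $\Theta(\log m/\log n)$. The guarantee allows arbitrary edge lengths, costs and detection probabilities, and an Attacker who sees the memory. The matching limit holds on trees, even if the memory is hidden. If the attack times are also within a constant factor of each other, then $\deg(v)+3$ elements at each vertex $v$ achieve a constant fraction.

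## 1 Introduction

In a *patrolling game*, a Defender walks through a graph whose targets are threatened by an Attacker. An attack at a target $\tau$ lasts $d(\tau)$ time units, and the Defender can discover it only by coming to $\tau$ before it ends. In the *adversarial* model, the Attacker chooses the place and time knowing the Defender's strategy and past moves. The protection that a strategy $\gamma$ guarantees is its *value* $\mathrm{Val}(\gamma)$.

A *regular* strategy is a Markov chain with finitely many states, called memory elements, at each vertex. Klaška et al. [2021] proved that regular strategies come arbitrarily close to the optimum if the memory may grow without bound. They then ran their synthesis algorithm Regstar with at most eight elements per vertex, and found that memory matters more in sparse buildings than in a fully connected network. Their theorem does not address strategies this small. We therefore ask: *what fraction of the optimal protection is always achievable with $m$ memory elements per vertex?*

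**Our contribution.** We consider undirected graphs *with slack*, meaning that every attack time is at least $4R$, where $R$ is the radius. The office buildings of Klaška et al. are of this kind.

1. For $5\le m\le n$, some regular strategy with $m$ elements per vertex achieves an **$\Omega(\log m/\log n)$ fraction of the optimum** (Theorem 1). Thus five elements lose at most a logarithmic factor, and $n^{\varepsilon}$ elements lose a constant factor. A single element can lose an exponential factor (Proposition 1).
2. This bound is **tight**, already on trees with a common attack time, and even against an Attacker who cannot see the memory (Theorem 2).
3. If the attack times are within a constant factor of each other, **$\deg(v)+3$ elements** at each vertex $v$ achieve a constant fraction. On complete metric graphs with such attack times, all at least $6R$, a **memoryless** strategy does so, provided that loops are present or detection is perfect (Theorem 3).

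For the guarantee, we organize the patrol like a public transport network, whose lines are served with different frequencies. The Defender remembers only his position on the current line and changes lines at random. The chance of reaching a target is then controlled by the total waiting time on the way to it. For the limit, we show that a Defender with few states at a junction must waste time by repeating branches, and that this waste accumulates over nested junctions.

## 2 Related Work

Regular strategies were introduced by Kučera and Lamser [2016]. The general approximation results [Brázdil et al., 2015; Klaška et al., 2021] achieve an arbitrarily small additive error, with memory bounds exponential in the size of the game. For small memory, the evidence is experimental. Klaška et al. [2022] assign memory according to vertex degrees, and Kůr et al. [2025] give a heuristic that adapts the assignment. Theorems 2 and 3 prove a separation between constant uniform assignments and degree-based ones.

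Guarantees for simple strategies are known on special topologies. Brázdil et al. [2015] solve fully connected graphs with unit times under a divisibility condition. On such graphs with a common attack time, Duan et al. [2020] show that the uniform random walk is within a factor $1-1/e$ of the best Markov chain. John et al. [2026] extend capture probability and other patrolling metrics to lifted Markov chains, which are regular strategies in our terms. We know of no earlier bound on the ratio between the unrestricted optimum and the best $m$-element strategy that covers arbitrary undirected topologies.

Several ingredients of our proofs are borrowed. Storing a direction to avoid diffusion is the basic idea of lifting [Chen et al., 1999; Diaconis et al., 2000]. We use a variant of the heavy path decomposition [Sleator and Tarjan, 1983], priority classes as in Charikar et al. [2004], and ownership by random order as in Călinescu et al. [2004]. Sampling trees and reconnecting the missed vertices appears, for example, in Böhm et al. [2025]. Lemma 5 is analogous to the resistance bound of Lyons [1992] for percolation on trees.

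## 3 Patrolling Games

We use the model of Klaška et al. [2021].

**Patrolling graphs.** A patrolling graph $G$ has vertices $V$, a nonempty set of targets $T\subseteq V$, and edges with positive integer traversal times. A target $\tau$ has an attack time $d(\tau)$, a cost $\alpha(\tau)>0$, and a detection probability $\beta(\tau)\in(0,1]$.

Throughout, $G$ is connected, $n=|V|\ge2$, and $G$ is *undirected*: each edge can be traversed both ways in the same time. The *radius* is $R=\min_u\max_v \mathrm{dist}(u,v)$. We fix a vertex $r$ attaining the minimum and put $L=R/2$. The graph has *slack* if $d(\tau)\ge4R$ for all $\tau$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 3.1 Strategies and values

A Defender's strategy $\gamma$ chooses the initial vertex and each next edge randomly, depending on the history. Each arrival at a target $\tau$ is *successful* independently with probability $\beta(\tau)$.

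The Attacker attacks at most once. He does so when the Defender departs from a vertex, knowing the visited vertices and the edge just chosen. An attack at $\tau$ started at time $t$ causes damage $\alpha(\tau)$, unless there is a successful visit to $\tau$ in $(t,t+d(\tau)]$. The value $\mathrm{Val}_G(\gamma)$ is $\alpha_{\max}$ minus the supremum of the expected damage, and $\mathrm{Val}_G=\sup_\gamma\mathrm{Val}_G(\gamma)$.

### 3.2 Regular strategies

A *regular strategy* $\sigma$ is a Markov chain with $\mathrm{mem}(v)\ge1$ states at each vertex $v$, whose transitions follow edges. It is *memoryless* if $\mathrm{mem}\equiv1$. Transitions of positive probability are called *eligible edges*.

Let $\mathbf P^\sigma(e,\tau)$ be the probability of detecting an attack at $\tau$ that starts together with the eligible edge $e$, and put

$$\mathrm{RVal}_G(\sigma)=\alpha_{\max}-\max_{e,\tau}\ \alpha(\tau)\bigl(1-\mathbf P^\sigma(e,\tau)\bigr).$$

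This is the objective of Regstar. It holds even against an Attacker who sees the memory, so $\mathrm{RVal}_G(\sigma)\le\mathrm{Val}_G(\sigma)$ for every initial distribution [Klaška et al., 2021, Claim 1]. We prove our guarantees for $\mathrm{RVal}$ and our limits for $\mathrm{Val}$.

If all costs are equal and $\mathrm{RVal}_G(\sigma)>0$ for some $\sigma$, then every target $\tau$ is reachable from every vertex in time $d(\tau)$. Hence $d(\tau)\ge R$. Slack strengthens this necessary condition by a factor of four.

## 4 The Method

**Theorem 1.** *Let $G$ be an undirected patrolling graph with slack and $n$ vertices, and let $5\le m\le n$. There is a regular strategy $\sigma$ with at most $m$ memory elements per vertex such that*

$$\mathrm{RVal}_G(\sigma)\ \ge\ \Omega\!\left(\frac{\log m}{\log n}\right)\cdot\mathrm{Val}_G .$$

The proof has three steps. We summarize a good unrestricted strategy by a short random tree, replace the random tree by a fixed network of lines, and turn the network into a regular strategy.

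### 4.1 From a strategy to a random tree

We may assume $\mathrm{Val}_G>0$. Fix $\gamma$ with $\mathrm{Val}_G(\gamma)\ge\mathrm{Val}_G/2$, and define

$$p=\frac{\mathrm{Val}_G(\gamma)}{2\alpha_{\max}},\qquad T^*=\{\tau:\alpha(\tau)>(1-p)\alpha_{\max}\},\qquad y_\tau=\frac{p}{\lceil d(\tau)/L\rceil}.$$

An attack outside $T^*$ causes damage at most $(1-p)\alpha_{\max}$. Hence, for $0<\theta\le1$,

$$\mathbf P^\sigma(e,\tau)\ge\theta p\ \text{ for all } e \text{ and all }\tau\in T^*\quad\Longrightarrow\quad \mathrm{RVal}_G(\sigma)\ge\theta\,\mathrm{Val}_G/4. \tag{1}$$

For $\tau\in T^*$, fix a shortest edge at $\tau$. Let $\bar\tau$ be its other end and $\ell_\tau\le R$ its time. We write $\mathrm{len}(S)$ for the total time of the edges of $S$.

**Lemma 1.** *We have $\sum_{\tau\in T^*}y_\tau\ell_\tau/\beta(\tau)\le L$. Moreover, there is a random subtree $S\ni r$ of $G$, with all edge times at most $R$, such that $\mathbb E\,\mathrm{len}(S)\le3R$ and the probabilities $q_v=\Pr(v\in S)$ satisfy*

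$$q_v\ge1/n\quad(v\in V),\qquad q_{\bar\tau}\ge y_\tau\quad(\tau\in T^*).$$

*Proof.* Fix $\tau\in T^*$ and $t\ge0$. Let the Attacker attack $\tau$ when the Defender starts the edge that departs no later than $t$ and arrives after $t$. Against $\gamma$, the expected damage is at most $(1-2p)\alpha_{\max}$. So the attack is detected with probability at least $1-\frac{1-2p}{1-p}\ge p$. Thus $(t,t+d(\tau)]$ contains a successful visit to $\tau$ with probability at least $p$.

Let $K$ be a common multiple of the numbers $\lceil d(\tau)/L\rceil$. Choose one of the windows $(jL,(j+1)L]$, $0\le j<K$, uniformly at random. Grouping the windows into blocks of $\lceil d(\tau)/L\rceil$ shows that the chosen window contains a successful visit to $\tau$ with probability at least $y_\tau$. If $N_\tau$ counts all visits to $\tau$ in the window, then

$$\Pr(N_\tau\ge1)\ge y_\tau,\qquad \beta(\tau)\,\mathbb EN_\tau\ge y_\tau .$$

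Each visit to $\tau$ in $(0,KL]$ uses its own time interval of length at least $\ell_\tau$. Hence $\sum_\tau\ell_\tau\,\mathbb EN_\tau\le L$, which proves the first claim.

Let $S$ be a spanning tree of the union of:

- the walk joining the visits in the window, and a shortest path from $r$ to this walk (if there is a visit);
- the edges $\tau\bar\tau$ for all $\tau\in T^*$ with $N_\tau\ge1$;
- a shortest path from $r$ to a uniformly random vertex.

Its expected length is at most $(L+R)+L+R=3R$. ∎

### 4.2 From a random tree to a plan

A *network of width $b\ge2$* is a forest whose edges are partitioned into *lines*, so that every vertex meets at most $b$ edges of any one line. Lines need not be connected. Each line has a *frequency* $f>0$.

The *cost* of a network is the sum, over its edges, of frequency times traversal time. The *waiting time* of a path is the sum of $1/f$ over its maximal subpaths that lie in one line.

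For $C\subseteq V$, a *$C$-forest* is a network in $G$ that contains $C$ and has exactly one vertex of $C$, the root, in each component. Its *delay* is the largest waiting time of a path from a vertex to its root. The width $b$ is fixed in the next two lemmas.

**Lemma 2.** *Any finitely many $C$-forests of delay at most $\rho$ can be merged into one $C$-forest on the union of their vertex sets. It uses only their edges, has delay at most $3\rho$, and costs at most $36$ times their total cost.*

*Proof.* Give each forest an independent uniform *mark* in $(0,1)$. The *owner* of $v\notin C$ is the forest of least mark that contains $v$. Call this mark $u(v)$, and let $v$ keep its parent edge from its owner. Along parent edges, $u$ never increases, and while it is constant we follow one forest. So every vertex reaches $C$.

The path from $v$ to $C$ splits into maximal *stretches* with one owner. Let $\mathrm{gen}(v)=\lceil\log_2(1/u(v))\rceil$ be the *generation* of $v$. Let $\mathrm{rank}(v)\ge1$ be the number of stretches of this generation on the path. Multiply the frequency of the parent edge of $v$ by $(\mathrm{gen}(v)\,\mathrm{rank}(v))^2$. Two edges lie in the same new line if they have the same owner, old line and rank. This preserves the width.

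The stretches of one path have distinct pairs (generation, rank). Hence the delay is at most $\rho\,(\sum_{i\ge1} i^{-2})^2<3\rho$.

To bound the cost, follow the path from $v$, and at each vertex reveal the marks of all forests that contain it. All marks revealed so far are at least the current mark $u$. Thus a new stretch starts exactly when the minimum of the newly revealed marks is below $u$. This minimum has a nonincreasing density. Given that it is below $u$, it is at most $u/2$ with probability at least $1/2$, and then the generation increases.

Therefore, given the marks of the forests containing $v$, we have $\Pr(\mathrm{rank}(v)>i)\le2^{-i}$. The conditional second moment of the rank is thus at most $\sum_i i^22^{-i}=6$. The generation of a uniform mark has second moment $6$ as well. So each old edge contributes at most $36$ times its cost in expectation, and some choice of marks works. ∎

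Root $S$ at $r$. Let $S[X]$ be the least subtree of $S$ containing $r$ and $X\cap S$. Put $h=1+\log_b n$, and for $H\ni r$ and $U\subseteq V$ define

$$W(H,U)=\mathbb E\Bigl[\mathrm{len}(S)+h\bigl(\mathrm{len}(S[H\cup U])-\mathrm{len}(S[H])\bigr)\Bigr].$$

The factor $h$ multiplies only the edges needed for $U$ and not for $H$. These terms will telescope, which is why the final loss is one logarithm and not two.

**Lemma 3.** *Given $H$ and $U$, there are charges $c(v)\ge0$, $v\in U$, of total $c(U)\le2W(H,U)$, such that the following holds for every $C\supseteq H$.*

*(a) For each outcome of $S$, there is a $C$-forest of delay at most $3$ that contains $U\cap S$. Its expected cost is at most $c(U\setminus C)$.*

*(b) If $0<q\le1$ and $q_v\ge q$ for all $v\in U$, there is a $C$-forest of delay at most $15/q$ and cost $O(c(U\setminus C))$ that contains $U$.*

*All these forests use only edges that occur in outcomes of $S$.*

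*Proof.* (a) For every vertex of $S[H]$ outside $H$, select one edge to a child in $S[H]$. The selected edges split $S[H]$ into disjoint paths, each ending in its only vertex of $H$. Together they form one line of frequency $1$.

Add the edges of $S[H\cup U]$ outside $S[H]$, and call them *pendant*. At a vertex outside $S[H]$, the edges to the $b-1$ children with the largest subtrees continue the line of the parent edge. Every other pendant edge starts a new line. All pendant lines have frequency $h$.

When a descending pendant path changes lines, the subtree size drops by a factor of at least $b$. So such a path meets at most $h$ lines and has waiting time at most $1$. Any path in our network consists of at most two such paths and one path of selected edges. Its waiting time is therefore at most $3$. The expected cost of the network is at most $W(H,U)$.

List the vertices of each component in depth-first order, starting from its vertex of $H$. The *link* of $v\in(U\cap S)\setminus H$ is the path from $v$ to the preceding vertex of $U\cup H$ in the list. Every edge lies in at most two links. Let $c(v)$ be the expected cost of the link of $v$, counting a missing link as $0$.

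The links of the vertices in $(U\cap S)\setminus C$ connect each of them to $C$. Adding $C$ and deleting superfluous edges gives the required forest.

(b) Put $C_0=C$. In step $j=1,2,\dots$, draw $\lceil1/q\rceil$ fresh samples of $S$ and take their $C_{j-1}$-forests from (a). Merge them by Lemma 2 and multiply all frequencies by $qj^2$. Let $C_j$ be the vertex set of the result. Stop once $U\subseteq C_j$.

A step misses a given vertex of $U$ with probability at most $1/2$, so the process stops almost surely. Step $j$ has delay at most $9/(qj^2)$ and expected cost at most $72j^22^{1-j}c(U\setminus C)$. The union of the steps is a $C$-forest. Summing over $j$ and fixing an outcome of at most average cost proves the claim. ∎

To use more memory, we allow several copies of a vertex. A *plan* is a network on a rooted tree whose nodes are *copies* of vertices of $G$. The root is a copy of $r$, and each edge is a copy of an edge of time at most $R$.

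For nodes $x,x'$, let $\omega(x,x')$ be the waiting time of the common part of their paths from the root. For a nonempty set $X$ of nodes, define its *resistance* as

$$\mathrm{res}(X)=\max_{x\in X}\frac1{|X|}\sum_{x'\in X}\omega(x,x').$$

**Lemma 4.** *For $5\le m\le n$, there are numbers $b,N$ and a plan of width $b$ and cost $O(R\log n/\log m)$ with at most $N$ copies of each vertex. Every vertex $v$ has a set $X_v$ of copies with*

$$\mathrm{res}(X_v)=O(1/q_v),\qquad bN+|X_v|+2\le m .$$

*Proof.* If $m<4^5$, let $b=2$. Otherwise let $b\ge4$ be the largest power of two with $b^5\le m$. In both cases, $h=O(\log n/\log m)$. For integers $i$, put

$$H_i=\{r\}\cup\{v:q_v>b^{-i}\},\qquad U_i=H_{i+1}\setminus H_i,\qquad W_i=W(H_{i-1},U_i).$$

Since $q_v\ge1/n$, the sets $U_i$ with $0\le i\le\log_b n$ partition $V\setminus\{r\}$. Since $H_{i-1}\cup U_i\subseteq H_{i+1}$, telescoping over these $i$ gives

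$$\sum_iW_i\le(h+2h)\,\mathbb E\,\mathrm{len}(S)\le9hR. \tag{2}$$

We start with the root, which forms $X_r$, and handle $U_i$ in stage $i=0,1,\dots$. By (2), it suffices that stage $i$ costs $O(W_i)$.

*Case $b=2$.* Add the forest of Lemma 3(b) for $H_{i-1}$, $U_i$ and $q=2^{-i-1}$, where $C$ is the set of vertices already in the plan. Each vertex gets one copy, which forms $X_v$. For $v\in U_i$, its resistance is at most $\sum_{j\le i}15\cdot2^{j+1}=O(1/q_v)$. Also, $bN+|X_v|+2=5$.

*Case $b\ge4$.* Let $C_i$ consist of $r$ and all vertices copied in stages up to $i-2$. Then $C_i\supseteq H_{i-1}$. For each vertex of $C_i$, fix one such copy as its *anchor*. Stage $i$ has two parts.

*Sampling.* Build $b^2$ independent $C_i$-forests, called *colors*. Each is obtained by merging the forests of Lemma 3(a), for $H_{i-1}$ and $U_i$, of $b^i$ samples of $S$, and then multiplying all frequencies by $b^{-i-2}$. Attach the colors to the anchors, with fresh copies of their nonroot vertices. Each color has delay at most $9b^{i+2}$, and their total expected cost is $O(W_i)$.

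*Repair.* Split $U_i$ into $\log_2 b$ classes $U'=\{v\in U_i:q<q_v\le2q\}$, where $q$ is a power of two. For one class, put $k=qb^{i+2}/4$. This is an integer between $b/4$ and $b^2$. Call $v\in U'$ *good* if it lies in $C_i$ or in at least $k$ colors.

Since $q_vb^i\le1$, the samples of one color contain $v$ with probability at least $q_vb^i/2$. The number of such colors is binomial with mean at least $2k\ge b/2$. By Chebyshev's inequality, $v$ fails to be good with probability at most $8/b$.

Apply Lemma 3(b) to $H_{i-1}$ and $U'$, with $C$ consisting of $C_i$ and the good vertices of $U'$. The charges do not depend on $C$, so the expected cost is $O(W_i/b)$. Over all classes, this sums to $O(W_i)$.

Make $k$ fresh copies of each component of this forest, with frequencies divided by $k$. Attach them to the copies of its root in $k$ different colors, and regard them as parts of these colors. If the root lies in $C_i$, attach them to its anchor and use any $k$ different colors. This keeps the cost, and the delay becomes at most $15k/q\le4b^{i+2}$. Fix an outcome of the stage of at most average cost.

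*Resistance.* Every node of stage $i$ is within waiting time $13b^{i+2}$ of an anchor. By induction, it is within $14b^{i+2}$ of the root, and the anchors of stage $i$ are within $14b^i$.

If $v\in U'\cap C_i$, let $X_v$ consist of its anchor. Otherwise, let $X_v$ consist of $k$ copies of $v$ of different colors. The root paths of two such copies share only a part of the root path of an anchor. In both cases,

$$\mathrm{res}(X_v)\le14b^i+14b^{i+2}/k=O(1/q_v).$$

*Copies.* A vertex first copied in stage $i$ gets no new copies after stage $i+1$. So we may take $N=2b^2(1+\log_2b)$, and $bN+|X_v|+2\le2b^4+b^2+2\le b^5\le m$. ∎

### 4.3 From a plan to a regular strategy

Refine the lines of a plan so that each is a subtree whose top node meets only one of its edges. To do this, keep an edge together with its parent edge exactly when they lie in the same line. This changes neither the cost nor $\omega$.

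We define a Markov chain, called the *round*. The root has one state. For each line, walk around it in depth-first order from its top, and create a state for each arrival at a node other than the top. Every nonroot node gets its states from the line of its parent edge. Their number is at most the width and at most the degree of the node. Choose one *main* state at each node.

Each line now gives a directed cycle through its own states and the main state of its top. Give every arc of this cycle a rate equal to the frequency of the line. Give the root state a *stop* option of rate $1$. The round starts in the root state, and in each state it chooses among the options in proportion to their rates.

**Lemma 5.** *The expected duration of the round is twice the cost of the plan. For every nonempty set $X$ of nodes, the round enters a main state of $X$ with probability at least $1/(1+\mathrm{res}(X))$.*

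*Proof.* The round stops almost surely from every state. Let $g(s,s')$ be the expected number of visits to $s'$ when starting in $s$, divided by the total rate at $s'$. An option of rate $f$ at $s'$ is used $f\,g(s,s')$ times on average. In particular, $g(s,\mathrm{root})=1$.

Consider a cycle of frequency $f$ with top state $o$. Deleting its arcs splits the state graph into pieces, one for each state of the cycle. The chain ends in the piece of $o$. Every other piece is left as often as it is entered, except that the piece containing $s$ is left once more.

Hence $g(s,s')\le g(s,o)+1/f$ for all $s'$ on the cycle. Moreover, $g(s,s')=g(s,o)$ if the line is not on the root path of $s$. Descending from the root, we obtain

$$g(\mathrm{root},s')=1,\qquad g(x,x')\le1+\omega(x,x'),$$

where nodes stand for their main states. The first identity gives the duration. Stopping at the first entry to $X$ gives

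$$1=\frac1{|X|}\sum_{x'\in X}g(\mathrm{root},x')\le\Pr(\text{enter }X)\,\bigl(1+\mathrm{res}(X)\bigr).\qquad∎$$

**Inspections.** Suppose a plan has cost at most $AR$, where $A\ge1$. Suppose also that for each $\tau\in T^*$ it has a set $X_{\bar\tau}$ of copies of $\bar\tau$ with resistance $O(1/y_\tau)$.

Attach a new copy of $\tau$ to every node of $X_{\bar\tau}$, on its own line of frequency $y_\tau/(\beta(\tau)|X_{\bar\tau}|)$. Each new leaf has one state, called an *inspection state*. By Lemma 1, the cost grows by at most $L$.

For the analysis, split each new leaf into a successful and an unsuccessful one. The successful leaves of $\tau$ have frequency $y_\tau/|X_{\bar\tau}|$ each, so their set has resistance at most $\mathrm{res}(X_{\bar\tau})+1/y_\tau$. By Lemma 5, the round has expected duration $O(AR)$ and makes a successful visit in an inspection state of $\tau$ with probability $\Omega(y_\tau)$.

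**Restarts.** A round may take much longer than an attack, so the Defender runs only short random pieces of it. For $j\ge0$, let $s_j$ be the first state that the round enters at time $jL$ or later, if there is one. Put

$$\nu(s)=\frac1Z\sum_j\Pr(s_j=s),$$

where $Z$ normalizes $\nu$ to a distribution. Then $Z\le1+\mathbb E[\text{duration}]/L=O(A)$.

Every visit occurs within time $L$ after some $s_j$. By the strong Markov property and the union bound, the round started from $\nu$ makes a successful visit in an inspection state of $\tau$ within time $L$ with probability $\Omega(y_\tau/A)$. Here the initial state counts as a visit.

Fix a shortest-path tree rooted at $r$. The strategy $\sigma$ repeats three modes.

1. *Dispatch.* Go down the tree from $r$ to a state of the round drawn from $\nu$. One state per vertex suffices: choose a child, or a round state at the current vertex, in proportion to the $\nu$-mass of its subtree or of that state.
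2. *Service.* Follow the round. Perform a chosen arc of time $t$ with probability $e^{-t/L}$. Otherwise, or if the round stops, switch to recall without moving.
3. *Recall.* Go up the tree to $r$. This takes one state at every vertex.

Switches between modes take no time and are absorbed into the next move. Such a move occurs almost surely, because $\nu$ gives positive mass to the root state. Thus $\sigma$ is regular. Call a visit an *inspection* if the Defender enters an inspection state before leaving again.

**Lemma 6.** *Let $\tau\in T^*$ and $D\ge4R$. Within time $D$ from the start of any eligible edge, $\sigma$ makes a successful inspection of $\tau$ with probability $\Omega(\min\{1,Dy_\tau/(AR)\})$.*

*Proof.* Service performs exactly those arcs of the round that end before an independent exponential clock of mean $L$ rings.

Consider any departure, and condition on the past and on the eligible edge. Within time $R$, the Defender is in a service state or in the recall state at $r$. With probability at least $1-1/e$, service ends within a further time $L$. In that case a fresh dispatch starts by time $2R+L$ and ends by time $3R+L$.

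The next clock exceeds $L$ with probability $1/e$. So a successful inspection of $\tau$ occurs by time $3R+2L=4R$ with probability $\Omega(y_\tau/A)$. If the initial service state supplies the inspection, the visit is the Defender's latest arrival, which also follows the departure.

Apply this to the first departures at or after the times $0,5R,10R,\dots$. Every edge of $\sigma$ takes at most $R$, so these trials use disjoint time intervals. At least $\max\{1,\lfloor D/(5R)\rfloor\}\ge D/(10R)$ of them end by time $D$, and the bound follows. ∎

*Proof of Theorem 1.* Take the plan of Lemma 4, so that $A=O(\log n/\log m)$. Since $q_{\bar\tau}\ge y_\tau$, its resistances are as required. A vertex $v$ has at most $bN$ states from the plan, $|X_{\bar v}|$ inspection states if $v\in T^*$, and two further states. This is at most $m$ in total.

We have $y_\tau\ge pR/(3d(\tau))$. Lemma 6 with $D=d(\tau)$ gives $\mathbf P^\sigma(e,\tau)=\Omega(p/A)$, and (1) completes the proof. ∎

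## 5 Particular Topologies

### 5.1 Patrolling a tree

**Theorem 2.** *For $2\le m\le n$, there is an undirected tree $G$ with slack and at most $n$ vertices, with unit costs, perfect detection and a common attack time, such that $\mathrm{Val}_G=1$ and*

$$\mathrm{Val}_G(\sigma)=O\!\left(\frac{\log m}{\log n}\right)$$

*for every regular $\sigma$ with at most $m$ elements per vertex and every initial distribution.*

*Proof (sketch).* Take a complete tree with branching $\Theta(m^2)$ and height $h=\Theta(\log n/\log m)$, whose levels all have the same total length. The attack time is the length of a full tour.

With $m$ states at a vertex, there are at most $m^2$ kinds of trips into its subtrees. A Defender who uses each kind only once reaches few subtrees. If he repeats a kind, the independent repetitions overlap. This waste compounds over the levels, so that a new leaf costs him $\Omega(h)$ times as much time as it does on the tour. The full proof is in Appendix A. ∎

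Positional strategies are known to be weak [Klaška et al., 2021]. The next example shows that this persists with slack, so Theorem 1 fails for $m=1$.

**Proposition 1.** *Let $G$ be a path of $2R$ unit edges whose two ends are targets, with $\alpha=\beta=1$ and $d=4R$. Then $\mathrm{Val}_G=1$, and every memoryless $\sigma$ has $\mathrm{Val}_G(\sigma)\le8Re^{-R/2}$.*

*Proof.* Sweeping the path gives value $1$. If $\sigma$ is irreducible, it is reversible with a stationary distribution $\mu$. Carne [1985] bounds the $t$-step transition probability from $u$ to $v$ in such a chain by $2\sqrt{\mu(v)/\mu(u)}\,e^{-\mathrm{dist}(u,v)^2/(2t)}$.

Name the ends so that $\mu(v)\le\mu(u)$. Then $v$ is reached from $u$ within time $4R$ with probability at most $8Re^{-R/2}$. If $\sigma$ is reducible, this probability is $0$ for a suitable naming.

The Attacker attacks $v$ when the Defender first leaves $u$. If this has not happened by time $t$, he attacks $u$ instead. The probability that the first visit to $u$ lies in $(t,t+d]$ tends to $0$ as $t\to\infty$. ∎

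### 5.2 Degree-based memory and complete graphs

Call $G$ *complete metric* if all pairs of distinct vertices are adjacent and no edge takes longer than a nonempty walk with the same ends.

**Theorem 3.** *Let $G$ be undirected with slack, and let $J=\log_2(2d_{\max}/d_{\min})$.*

*(a) Some regular $\sigma$ with $\mathrm{mem}(v)\le\deg(v)+3$ satisfies $\mathrm{RVal}_G(\sigma)=\Omega(\mathrm{Val}_G/J)$.*

*(b) Suppose that $G$ is complete metric, that $d_{\min}\ge6R$, and that all loops are present or detection is perfect. Then a memoryless strategy satisfies the same bound.*

*Proof.* (a) Use width $b=n$. Then $h=2$ and $W(\{r\},U)\le9R$ for every $U$. Split $T^*$ into $O(J)$ classes of the form $q<y_\tau\le2q$, where $q$ is a power of two, and process them by decreasing $q$.

For each class, add the forest of Lemma 3(b) for $H=\{r\}$ and the corresponding vertices $\bar\tau$, where $C$ is the set of vertices already in the plan. The resulting plan is a subtree of $G$ of cost $O(JR)$. The delays form a geometric series, so the only copy of $\bar\tau$ has resistance $O(1/y_\tau)$.

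The strategy $\sigma$ of Section 4.3 has at most $\deg(v)+1+2$ states at $v$. Lemma 6 and (1) give its value.

(b) In the strategy from (a), each $\tau\in T^*$ has exactly one inspection state. Assume first that loops are present. To choose a move from $\tau$, simulate $\sigma$ from this state until it enters an inspection state after at least one move. Then go directly to that target. From a vertex outside $T^*$, go to a fixed target of $T^*$. This strategy is memoryless.

Every eligible edge ends in $T^*$ within time $2R$. From there, we can couple the two strategies so that the memoryless one makes every subsequent inspection visit of $\sigma$, and makes it no later. Apply Lemma 6 with $D=d(\tau)-2R\ge\max\{4R,\,2d(\tau)/3\}$, and then (1).

If detection is perfect, simulate $\sigma$ until it enters the inspection state of a different target. This needs no loops and delays no first visit. If $T^*$ has only one target, shuttling between it and any other vertex protects it perfectly. ∎

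## 6 Conclusion

On undirected graphs with slack, restricting the Defender to $m$ memory elements per vertex costs a factor $\Theta(\log n/\log m)$ in the worst case, for $5\le m\le n$. The trees of Theorem 2 have a common attack time, so Theorem 3(a) protects them within a constant factor using fewer than $5n$ states in total. A uniform assignment needs $n^{\Omega(1)}$ elements at every vertex to do the same.

The results concern the best strategy of a given size. They do not show that gradient ascent finds it, and the constants are not optimized. The cases $m=2,3,4$, attack times below $4R$, and directed graphs remain open. So does the question whether the factor $J$ in Theorem 3 can be removed.

## A Proof of Theorem 2

Put $k=m+2$, $\Delta=8k^2$ and $h=\lfloor\log_\Delta(n/2)\rfloor$. If $h=0$, then $\log n=O(\log m)$, and a single edge proves the theorem. So assume $h\ge1$. Then $h=\Omega(\log n/\log m)$.

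Let $G$ be the complete $\Delta$-ary tree of height $h$. It has at most $2\Delta^h\le n$ vertices. The leaves have height $0$ and are the targets. A vertex of height $j$ is joined to its parent by an edge of time $\Delta^j$, so each level has total length $\Delta^h$.

Put $d=2h\Delta^h$. A depth-first tour takes time $d$, so $\mathrm{Val}_G=1$. Every vertex is within distance $\Delta^h/3$ of the root, so $G$ has slack.

Consider a Markov chain with at most $k$ states per vertex that moves along edges and stops almost surely from every state. For states $s,s'$ at a vertex $u$, take all finite paths from $s$ to $s'$ that stay in the subtree of $u$. Weight each path by the product of its transition probabilities. The total weight is finite. If it is positive, we call the normalized distribution a *sojourn* at $u$.

**Lemma 7.** *Let a sojourn at a vertex of height $j$ have expected duration $t\Delta^j$ and visit $x\Delta^j$ distinct leaves in expectation. Then*

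$$t+2\ \ge\ a_j\Bigl(x+\frac{x^2}{32}\Bigr),\qquad\text{where } a_j=(1+j/4)^2 .$$

*Proof.* We use induction on $j$. For $j=0$, we have $t=0$ and $x=1$, and the inequality holds. By convexity, whenever the inequality holds at height $j$, it also holds for mixtures of sojourns at that height.

Let $u$ have height $j+1$. Condition on the sequence $s_0,s_1,\dots$ of states visited at $u$. The *trips* between consecutive visits to $u$ are then independent, and the law of trip $i$ depends only on its *kind* $(s_{i-1},s_i)$. For now, let $t$ and $x$ denote the conditional quantities.

Let $x_i$ be the expected fraction of the leaves below $u$ that trip $i$ visits. A trip consists of two traversals of an edge of time $\Delta^j$ and a mixture of sojourns at children of $u$. By induction, its expected duration is at least $\Delta^ja_j(\Delta x_i+\Delta^2x_i^2/32)$. Hence

$$t\ \ge\ a_j\sum_i\Bigl(x_i+\frac{\Delta x_i^2}{32}\Bigr). \tag{3}$$

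Call a trip *single* if no other trip has its kind. There are at most $k^2$ single trips. Let $y$ be the sum of their $x_i$. By the Cauchy–Schwarz inequality, they contribute at least $y+\Delta y^2/(32k^2)=y+y^2/4$ to the sum in (3).

Now fix a leaf $v$ below $u$. For the other trips, let $\theta_i$ be the probability that trip $i$ visits $v$, and put

$$\Lambda_v=\sum_i\theta_i,\qquad z_v=1-\prod_i(1-\theta_i).$$

Each value $\theta_i$ occurs at least twice, so $\theta_i\le\Lambda_v/2$. If $0<\Lambda_v<2$, concavity of the logarithm gives $1-\theta_i\ge(1-\Lambda_v/2)^{2\theta_i/\Lambda_v}$. Thus $z_v\le\Lambda_v-\Lambda_v^2/4$, and therefore

$$\Lambda_v\ge z_v+z_v^2/4 .$$

This inequality is trivial for the remaining values of $\Lambda_v$. Let $z$ be the average of $z_v$ over the leaves below $u$. The average of $\Lambda_v$ is the sum of $x_i$ over the trips that are not single. So these trips contribute at least $z+z^2/4$ to the sum in (3).

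Since $x\le y+z$ and $y^2+z^2\ge(y+z)^2/2$, we obtain $t\ge a_j(x+x^2/8)$. By convexity, this remains true without the conditioning. The inequality of arithmetic and geometric means gives $2+a_jx^2/16\ge x\sqrt{a_j/2}$. Hence

$$t+2\ \ge\ \Bigl(a_j+\sqrt{a_j/2}\Bigr)x+\frac{a_jx^2}{16}.$$

Finally, $a_{j+1}=a_j+\frac12\sqrt{a_j}+\frac1{16}$ is at most $a_j+\sqrt{a_j/2}$ and at most $2a_j$. This completes the induction. ∎

*Proof of Theorem 2.* Let $\sigma$ have at most $m$ states per vertex and an arbitrary initial distribution. We define a chain with two more states per vertex.

The chain descends from the root to a random initial state of $\sigma$, as in the dispatch mode, entering that state directly on arrival. It follows $\sigma$ until an independent exponential clock of mean $d$ rings, and finishes the current edge. Then it ascends to the root and stops. The clock needs no memory: an edge of time $t$ ends in the ascending state with probability $1-e^{-t/d}$.

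The run of this chain is a mixture of sojourns at the root. The descent, the last edge and the ascent each take at most $\Delta^h/3$. So the expected duration is at most $(2h+1)\Delta^h$. By Lemma 7, the expected fraction of leaves visited is at most

$$\frac{2h+3}{(1+h/4)^2}\le\frac{32}{h}.$$

The clock exceeds $d$ with probability $1/e$, independently of $\sigma$. Hence $\sigma$ visits an expected fraction of at most $32e/h$ of the leaves during $[0,d]$. Some leaf is therefore visited in this interval with probability at most $32e/h$. Attacking it at time $0$ shows that

$$\mathrm{Val}_G(\sigma)\le\frac{32e}{h}=O\!\left(\frac{\log m}{\log n}\right).\qquad∎$$
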